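# A fractional time aggregation approach to Markov decision processes with known transition ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite communicating average cost Markov decision processes with known costs in $[0,1]$, in which the transition probabilities are unknown but their ratios under different actions are known. Time aggregation counts each state as either controlled or uncontrolled. We give an exact version in which a state counts fractionally. The weight of a state is one less than the smaller of its largest transition ratio and its number of actions. Let $\Xi$ be the total weight, $H$ the span of an optimal potential, and $N$ the number of state–action pairs. From one sample path of length $T$, our algorithm obtains, with probability at least $1-\delta$, a policy whose loss is $O\big(\sqrt{\min\{\Xi,\Xi^2\}H\ln(N/\delta)/T}\big)$ plus a remainder. The remainder is of order $(\ln(NT/\delta)/T)^{3/4}$, with a coefficient polynomial in $N$ and the diameter. For sufficiently long paths, the leading term is minimax optimal up to its logarithmic factor. Without the ratios, every controlled state counts in full in the worst case.

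*Keywords:* Time aggregation; Markov decision processes; Importance sampling; Performance potentials; Sample complexity

## 1. Introduction

The amount of data needed to optimize an unknown average cost Markov decision process (MDP) has been studied extensively. Suppose that there are $N$ state–action pairs and that an optimal potential has span $H\ge1$. If every pair can be simulated, then about $NH/\varepsilon^2$ transitions are necessary (Wang, Wang, & Yang, 2022) and sufficient (Zurek & Chen, 2024) to find an $\varepsilon$-optimal policy. Zurek and Chen (2026) found the sharp logarithmic factor for nonadaptive sampling, and Chen, Lu, and Zhang (2026) reached the same order without storing a model. Lee, Ryu, and Aggarwal (2026) and Wang (2026) treat learning from a single trajectory. These works assume no relation between different actions.

Cao, Ren, Bhatnagar, Fu, and Marcus (2002) pointed out that in many systems the *ratios* of the transition probabilities under different actions are known. They combined importance sampling with time aggregation, that is, with observing the chain only on a subset of states (see also Forestier & Varaiya, 1978). Their main sample path result, Proposition 7 of that paper, states that the performance of the returned policy converges with probability one to the optimum. It assumes ergodicity under all policies and a common support for the actions at each state, and it gives no rate. Their experiments suggested that transitions are saved when different actions produce similar sample paths, and they left open why and when this happens.

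In this paper, we answer that question at the level of minimax rates. Let $\kappa(i)\in[1,\infty]$ be the largest ratio between the probabilities of the same transition from state $i$ under two actions in $\mathcal A(i)$. Define the *control weight*

$$\Xi=\sum_{i\in\mathcal S}\big(\min\{\kappa(i),|\mathcal A(i)|\}-1\big).\tag{1}$$

For finite communicating models with known ratios and known costs in $[0,1]$, we show that the leading term in the length of the path needed for accuracy $\varepsilon$ and confidence $1-\delta$ is at most of order

$$\min\{\Xi,\Xi^2\}\,H\,\varepsilon^{-2}\ln(N/\delta).$$

A lower bound matches this, apart from the logarithm, as $\varepsilon\to0$. We always have $\Xi<N$, and $\Xi$ can be arbitrarily small even when every state is controlled. The proof aggregates time on a *random* subset, which contains state $i$ with probability $1-\kappa(i)^{-2}$. After averaging over the subset, the effect of all controls outside it is absorbed exactly into a small nonnegative kernel.

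Besides Cao et al. (2002), the closest work concerns bandit problems, where known likelihood ratios allow the number of actions to be replaced by a measure of their diversity (Sen, Shanmugam, Dimakis, & Shakkottai, 2017; Eldowa, Cesa-Bianchi, Metelli, & Restelli, 2024). Applying that idea at each state still leaves one estimation error per state, and our task is to reduce this count. O'Cinneide (1993) bounded the effect of relative perturbations on a stationary distribution by a product over the states, which grows exponentially with the total perturbation. Farias, Li, Peng, and Zheng (2022) used potentials to compare two nearby policies from one path. Random subsets of vertices are familiar from graph algorithms (Ullman & Yannakakis, 1991). Other borrowed tools are credited where they are used.

Two limitations should be noted.

(i) The improvement is in the leading term. Our bound has a second term, of order $\varepsilon^{-4/3}$ up to a logarithm, whose coefficient is a large polynomial in $N$ and the diameter.

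(ii) Our algorithm is different from that of Cao et al. (2002). It stores transition counts, so it does not retain their storage savings.

Section 2 evaluates $\Xi$ for some systems. Section 3 develops fractional time aggregation. Section 4 gives the algorithm and analyzes the policy under which it runs the system. The main result, Proposition 6, is proved in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Illustrative examples

Consider a birth–death queue with capacity 1000 and unknown state-dependent rates, observed at arrivals and departures. In each nonfull state, the controller selects an admission probability from 21 values in $[0.49,0.51]$. For two values $a$ and $a'$, the ratios for admission, rejection and departure are $a/a'$, $(1-a)/(1-a')$ and 1. They do not involve the rates. There are 1000 controlled states and more than 21,000 state–action pairs, so ordinary time aggregation removes almost nothing. However, $\kappa(i)\le 51/49$ and $\Xi<41$.

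In the manufacturing system of Cao et al. (2002) with $k$ parts, a routing probability is chosen in $k$ states. If it is confined to $[\frac12-a,\frac12+a]$, then $\Xi\le4ak/(1-2a)$, however many values are allowed. For $a$ of order $1/k$, the weight stays bounded as the system grows.

The multimedia system in Example 1 of the same paper has 961 states, with an accept-or-reject decision in 30 of them. Each such state has weight at most one, even if its ratio is infinite. Hence $\Xi\le30$.

## 3. Fractional time aggregation

Let $\mathcal S$ be a finite state space with $|\mathcal S|\ge2$, and let the action sets $\mathcal A(i)$ be finite. We write $z=(i,\alpha)$ for one of the $N$ state–action pairs; in a formula containing $z$, the letter $i$ denotes its state. The transition probabilities are $p_z(j)=p^\alpha(i,j)$, and the cost $f(z)\in[0,1]$ is known. For a vector $u$, let $p_zu$ and $\mathrm{Var}_z(u)$ be its mean and variance under $p_z$, and let $\mathrm{sp}(u)=\max u-\min u$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

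**Assumption 1.** The MDP is communicating. That is, its diameter $d$, the maximum over $i\ne j$ of the least expected time needed to reach $j$ from $i$, is finite.

**Assumption 2.** The ratios $w_z(j)=p^\alpha(i,j)/\max_{\beta}p^\beta(i,j)$ are known, with the convention $0/0=1$.

Thus $\kappa(i)=1/\min_{\alpha,j}w_{(i,\alpha)}(j)$. We use $1/\infty=0$. Under Assumption 1, the optimal average cost $\eta^*$ is constant, and there is a potential $g$ with

$$\eta^*+g(i)=\min_{\alpha\in\mathcal A(i)}\,[f(z)+p_zg]\tag{2}$$

(Puterman, 1994, Chapters 8 and 9). Fix any solution and set $H=\mathrm{sp}(g)$. For a stationary policy $\mathcal L$, let $\eta^{\mathcal L}$ be its average cost from the worst initial state.

Let $\mathcal M(p)$ be the polytope of stationary state–action distributions. These are the probability vectors $\mu$ satisfying

$$\sum_z\mu(z)[p_zu-u(i)]=0\quad\text{for every vector }u.\tag{3}$$

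We write $\mu(i)=\sum_\alpha\mu(i,\alpha)$.

Suppose that the system runs under a randomized policy with all $b(\alpha|i)>0$. Its transition matrix $q$, with rows $q_i=\sum_\alpha b(\alpha|i)p_z$, is irreducible. Let $\nu\in\mathcal M(p)$ be its stationary distribution. When $q(i,j)>0$, the likelihood ratio

$$\ell_z(j)=\frac{p_z(j)}{q(i,j)}=\frac{w_z(j)}{\sum_\beta b(\beta|i)w_{(i,\beta)}(j)}$$

is known, and

$$1/\kappa(i)\le\ell_z(j)\le\min\{\kappa(i),1/b(\alpha|i)\}.\tag{4}$$

Define

$$r(z)=\min\Big\{\frac{\kappa(i)-1}{\nu(i)},\frac1{\nu(z)}\Big\},\qquad K(\nu)=\max_{\mu\in\mathcal M(p)}\sum_z\mu(z)r(z),\qquad\vartheta=\prod_i\kappa(i)^{-2}.$$

Note that $r(z)\nu(i)=\min\{\kappa(i)-1,1/b(\alpha|i)\}$. We have $\prod_i\kappa(i)\ge1+\Xi$, and $1-\kappa(i)^{-2}$ is at most twice the $i$th term of (1). Therefore

$$\vartheta\le(1+\Xi)^{-2},\qquad1-\vartheta\le\min\{1,2\Xi\}.\tag{5}$$

**Proposition 1** (fractional time aggregation). *There are arrays $G(z,x)$ and $G_0(z,x)$, $x\in\mathcal S$, depending only on $p$ and $b$, such that*

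$$0\le G(z,x)\le4r(z)\nu(x),\qquad|G_0(z,x)|\le2r(z)\nu(x),\tag{6}$$

*and, for every $\mu\in\mathcal M(p)$,*

$$\sum_z\mu(z)G(z,x)=(1-\vartheta)\mu(x),\qquad\sum_z\mu(z)G_0(z,x)=\mu(x)-\nu(x).\tag{7}$$

**Proof.** Form a random set $U$ by including each state $i$ independently with probability $1-\kappa(i)^{-2}$. It is empty with probability $\vartheta$. Fix $x$. For nonempty $U$, let $u_U(j)$ be the expected number of visits to $x$ made by the chain $q$, started at $j$, strictly before it first occupies a state of $U$. In particular, $u_U=0$ on $U$. Define

$$G(z,x)=E\big\{1(U\ne\emptyset)\,[1(i=x)+p_zu_U-u_U(i)]\big\}.\tag{8}$$

The first identity in (7) follows from (3).

To bound $G$, fix $z$, write $\kappa=\kappa(i)$, and condition on $U'=U\setminus\{i\}$. Let $v(j)=1(i=x)+u_{U'\cup\{i\}}(j)\ge0$. An excursion from $i$ back to $i$ makes $\nu(x)/\nu(i)$ visits to $x$ on average, so

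$$q_iv\le\nu(x)/\nu(i).\tag{9}$$

If $i\in U$, the square bracket in (8) equals $p_zv$.

Suppose that $i\notin U$ and $U'\ne\emptyset$. Let $e(j)$ be the probability of reaching $U'$ before $i$ from $j$, with $e(i)=0$. Irreducibility gives $q_ie>0$. By the strong Markov property,

$$u_U(j)=u_{U'\cup\{i\}}(j)+[1-e(j)]u_U(i).$$

The bracket therefore equals $p_zv-(p_ze)u_U(i)$. It vanishes when $p_z$ is replaced by $q_i$, so $u_U(i)=q_iv/q_ie$. Hence the bracket is $p_zv-\bar\ell\,q_iv$, where $\bar\ell=p_ze/q_ie$ is a weighted average of the ratios $\ell_z(j)$.

Averaging over whether $i\in U$, we find that the conditional expectation in (8) is

$$\sum_jq(i,j)a(j)v(j),\qquad a(j)=\ell_z(j)-\kappa^{-2}\ell'(j),$$

where $\ell'(j)=\bar\ell$ if $U'\ne\emptyset$, and $\ell'(j)=\ell_z(j)$ if $U'=\emptyset$. By (4),

$$0\le a(j)\le\min\{\kappa-\kappa^{-3},1/b(\alpha|i)\}\le4r(z)\nu(i).$$

This includes $\kappa=\infty$, where $a=\ell_z$. Together with (9), it proves the bound on $G$.

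Next, let $u_0$ solve the Poisson equation $u_0(i)-q_iu_0=1(i=x)-\nu(x)$, and set $G_0(z,x)=(p_z-q_i)u_0$. The second identity in (7), a classical perturbation formula (Schweitzer, 1968), follows from (3). The difference $u_0(j)-u_0(i)$ is the expected sum of $1(X_t=x)-\nu(x)$ along the chain $q$ from $j$ until it reaches $i$. The mean return time to $i$ is $1/\nu(i)$, so

$$\sum_jq(i,j)|u_0(j)-u_0(i)|\le2\nu(x)/\nu(i).$$

Since $|\ell_z(j)-1|\le r(z)\nu(i)$ by (4), the bound on $G_0$ follows. □

If $\kappa=\infty$ on a nonempty set $\mathcal S_1$ and $\kappa=1$ elsewhere, then $U=\mathcal S_1$. For $i\in\mathcal S_1$, $G(z,x)$ is then the expected number of visits to $x$ in the segment starting from $z$, and the other rows vanish. The first identity in (7) becomes the time aggregation formula of Cao et al. (2002, Eqs. (4) and (9)). In general, every state keeps a row, but a weakly controlled state has a small one.

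We also need a standard total variance estimate (cf. Azar, Munos, & Kappen, 2013).

**Proposition 2.** *For $\mu\in\mathcal M(p)$ and any vector $u$,*

$$\sum_z\mu(z)\mathrm{Var}_z(u)\le\mathrm{sp}(u)\sum_z\mu(z)|p_zu-u(i)|.\tag{10}$$

*In particular, $\sum_z\mu(z)\mathrm{Var}_z(g)\le2H$.*

**Proof.** Shift $u$ so that $|u|\le\mathrm{sp}(u)/2$. By (3) applied to $u^2$, the left side equals $\sum_z\mu(z)[u(i)^2-(p_zu)^2]$, which gives (10). By (2) and (3), $g(i)-p_zg$ is at most 1 and has mean zero under $\mu$. Its mean absolute value is thus at most 2. □

## 4. The choice of the running policy

We want to run the system under a policy that has small $K(\nu)$ and keeps the states well connected. For $\mu\in\mathcal M(p)$, define its connectivity by

$$\lambda(\mu)=\min\Big\{\min_z\mu(z),\ \min_{\emptyset\ne U\subsetneq\mathcal S}\ \sum_{z:\,i\in U}\ \sum_{j\notin U}\mu(z)p_z(j)\Big\}.$$

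The same definition applies in any other model. Set

$$\lambda_0=\frac1{2Nd},\qquad D=N^2d,$$

so that $1/\lambda_0\le|\mathcal S|/\lambda_0\le2D$.

**Proposition 3.** *In* (i) *and* (ii), *let $p$ be any model, let $\mu\in\mathcal M(p)$ have $\lambda(\mu)\ge\lambda>0$, and let $Q$ be the transition matrix of the policy $\mu(i,\alpha)/\mu(i)$.*

(i) *If $u-Qu\le\beta$ componentwise, with $\beta\ge0$, then $\mathrm{sp}(u)\le|\mathcal S|\beta/\lambda$.*

(ii) *If $\max_z\|p'_z-p_z\|_1\le\gamma$, then any stationary distribution $\mu'$ of the same policy in the model $p'$ satisfies*

$$\|\mu'-\mu\|_1\le|\mathcal S|\gamma/\lambda,\qquad\lambda(\mu')\ge\lambda-2|\mathcal S|\gamma/\lambda.$$

(iii) *Under Assumption 1, some $\mu\in\mathcal M(p)$ has $\lambda(\mu)\ge\lambda_0$. Consequently, $H\le2D$.*

**Proof.** (i) Let $a<a'$ be consecutive values of $u$. Put $U=\{u\le a\}$ and $v=(u-a)^+$. Outside $U$, we have $Qv-v\ge-\beta$. For $i\in U$, we have $(Qv-v)(i)\ge(a'-a)Q(i,\mathcal S\setminus U)$. Averaging under $\mu$ gives $(a'-a)\lambda\le\beta$. Now sum over consecutive values.

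(ii) Every cut has positive flow, so $Q$ is irreducible. Let $\phi(i)$ be the sign of $\mu'(i)-\mu(i)$, and solve $u-Qu=\phi-\mu\phi$. By (i), $\mathrm{sp}(u)\le2|\mathcal S|/\lambda$. If $Q'$ is the matrix of the policy in $p'$, then

$$\|\mu'-\mu\|_1=\mu'(u-Qu)=\mu'(Q'-Q)u\le\gamma\,\mathrm{sp}(u)/2.$$

Each quantity in the definition of $\lambda(\mu)$ changes by at most $\|\mu'-\mu\|_1+\gamma$.

(iii) Go through the pairs cyclically, travelling to the state of each pair by a fastest policy and then taking its action. The tours are regenerative and have mean length at most $N(d+1)\le2Nd$. Each tour uses every pair and leaves every nonempty proper subset. The long-run frequencies thus give the required $\mu$. The bound on $H$ follows from (i) and (2). □

To obtain a rough model, we use the following result as a black box. In a communicating MDP with rewards in $[0,1]$ and $A$ actions per state, run the algorithm UCRL2 with confidence parameter $\delta'$ for $T'>1$ steps from any state. With probability at least $1-\delta'$, its total reward is at least $T'$ times the optimal average reward, minus

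$$34\,d\,|\mathcal S|\sqrt{AT'\ln(T'/\delta')}\tag{11}$$

(Jaksch, Ortner, & Auer, 2010, Theorem 2). Unequal action sets are handled by duplicating actions, so we may take $A\le N$.

The running policy is then chosen with the concave function

$$F(\mu)=\sum_{i:\,1<\kappa(i)\le|\mathcal A(i)|}(\kappa(i)-1)\ln\mu(i)+\sum_{z:\,\kappa(i)>|\mathcal A(i)|}\ln\mu(z).$$

Its coefficients sum to at most $2\Xi$, because $\kappa(i)>|\mathcal A(i)|$ implies $|\mathcal A(i)|\ge2$. Logarithmic designs go back to Kiefer and Wolfowitz (1960), and Li, Yan, Chen, and Fan (2024) used one for exploration in MDPs. The estimator below is a normalized form of mixture importance sampling (Veach & Guibas, 1995).

**Algorithm 1** (optimization on one sample path). The inputs are $f$, $w$, $T$ and $\delta$.

(i) For each pair $z$ in turn, run UCRL2 for $\lfloor T/(2N)\rfloor$ steps with $\delta'=\delta/(4N)$, using reward 1 at $z$ and 0 elsewhere. Let $\bar p$ be the empirical transition probabilities.

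(ii) Over $\mathcal M(\bar p)$, find a maximizer $\mu_0$ of $\lambda$ and a maximizer $\mu_1$ of $F$. Set $\bar\nu=(\mu_0+\mu_1)/2$ and $b(\alpha|i)=\bar\nu(i,\alpha)/\bar\nu(i)$.

(iii) Continue the path under $b$ for $M=\lfloor T/2\rfloor$ steps. Let $n(i,j)$ count the transitions from $i$ to $j$ in this stage, whatever the action, and set

$$\hat p_z(j)=\frac{\ell_z(j)n(i,j)}{\sum_{j'}\ell_z(j')n(i,j')}.$$

(iv) Solve (2) with $\hat p$ in place of $p$, and return a deterministic policy $\hat{\mathcal L}$ attaining the minima.

If $\lambda(\mu_0)=0$, a denominator vanishes, or $\hat p$ is not communicating, return any policy.

The algorithm uses no resets and needs neither $H$ nor $d$. For $0<\delta\le\frac12$, put

$$\iota=\ln(N/\delta),\qquad s=\sqrt{\ln(NT/\delta)/T}.$$

The next two propositions use the condition

$$D^3s\le c_0,\tag{12}$$

where $c_0$ is a sufficiently small absolute constant.

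**Proposition 4.** *Under Assumptions 1 and 2 and* (12), *with probability at least $1-\delta/2$, the policy $b$ is well defined and its true stationary distribution satisfies $\lambda(\nu)\ge\lambda_0/8$ and $K(\nu)\le9\Xi$.*

**Proof.** For the reward attached to $z$, the optimal average reward is at least $1/(2d)$. Let $T'=\lfloor T/(2N)\rfloor$. By (12), the quantity (11) is at most $T'/(4d)$. With probability at least $1-\delta/4$, every pair is therefore used at least $T/(16D)$ times.

The successive outcomes of a pair can be generated as an i.i.d. sequence. Apply Hoeffding's inequality, with a union bound over pairs, subsets of $\mathcal S$, and sample sizes up to $T$. Outside a further event of probability $\delta/4$,

$$\gamma:=\max_z\|\bar p_z-p_z\|_1\le CDs.$$

By (12), we may assume $|\mathcal S|\gamma/\lambda_0\le\lambda_0/64$. Proposition 3(ii) and (iii) give $\lambda(\mu_0)\ge\lambda_0/2$, and hence $\lambda(\bar\nu)\ge\lambda_0/4$ in the model $\bar p$. Applying Proposition 3(ii) from $\bar p$ to $p$ gives $\lambda(\nu)\ge\lambda_0/8$ and $\|\nu-\bar\nu\|_1\le\lambda_0/16$. Thus $\nu\ge\bar\nu/2\ge\mu_1/4$, and so $r\le4\nabla F(\mu_1)$ componentwise.

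The optimality of $\mu_1$ implies that, for every $\mu\in\mathcal M(\bar p)$,

$$\sum_z\mu(z)r(z)\le4\,\mu\cdot\nabla F(\mu_1)\le4\,\mu_1\cdot\nabla F(\mu_1)\le8\Xi.$$

By linear programming duality, some vector $u$ satisfies $r(z)+\bar p_zu-u(i)\le8\Xi$ for all $z$. Since $r\ge0$, Proposition 3(i), applied to $-u$ and $\mu_0$, gives $\mathrm{sp}(u)\le32D\Xi$. For $\mu\in\mathcal M(p)$, (3) and (12) now yield

$$\sum_z\mu(z)r(z)\le8\Xi+\sum_z\mu(z)(p_z-\bar p_z)u\le8\Xi+16\gamma D\Xi\le9\Xi.\qquad\square$$

## 5. Single sample path-based results

The performance error of a policy is, to first order, a weighted sum of errors at all the states. Bounding these errors separately would charge every state in full. We first redistribute them by Proposition 1, and only then take absolute values.

**Proposition 5.** *Suppose that Assumptions 1 and 2 and* (12) *hold. Run step* (iii) *from any state under a fixed policy $b$ with $\lambda(\nu)\ge\lambda_0/8$, and write $K=K(\nu)$. With probability at least $1-\delta/2$, $\hat p$ is well defined and the following hold. For all $z$ and all vectors $u$,*

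$$|(\hat p_z-p_z)u|\le C\Big(Ds\sqrt{\mathrm{Var}_z(u)}+D^2s^2\,\mathrm{sp}(u)\Big).\tag{13}$$

*For all $\mu,\mu'\in\mathcal M(p)$,*

$$\Big|\sum_z[\mu(z)-\mu'(z)](\hat p_z-p_z)g\Big|\le C\Big(\sqrt{(1-\vartheta)K}+\vartheta K\Big)\sqrt{\frac{H\iota}T}+CD^4s^2.\tag{14}$$

**Proof.** *1. Concentration.* Let $X_0,\dots,X_M$ be the path in step (iii), and let $n(x)=\sum_jn(x,j)$. We have $\nu(z)\ge1/(16D)$ for all $z$. By Proposition 3(i), the Poisson solution $u_0$ in the proof of Proposition 1 has span at most $16D$. Moreover,

$$n(x)-M\nu(x)=u_0(X_0)-u_0(X_M)+\sum_{t<M}[u_0(X_{t+1})-q_{X_t}u_0].$$

By Azuma's inequality, with probability at least $1-\delta/4$,

$$\Big|\frac{n(x)}{M\nu(x)}-1\Big|\le CD^2s\le\frac14\quad\text{for all }x.\tag{15}$$

Call a deterministic function $y(x,x')$ on the possible transitions *centered* if $\sum_{x'}q(x,x')y(x,x')=0$ for all $x$. Write

$$\langle y\rangle=\frac1M\sum_{t<M}y(X_t,X_{t+1}),\qquad\|y\|^2=\sum_{x,x'}\nu(x)q(x,x')y(x,x')^2.$$

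For centered $y$, $M\langle y\rangle$ is a sum of martingale differences. On (15), its predictable variation is at most $2M\|y\|^2$. By Bernstein's inequality for martingales (Freedman, 1975), the probability that (15) holds and

$$|\langle y\rangle|\le C\Big(\|y\|\sqrt{\iota/T}+\|y\|_\infty\,\iota/T\Big)\tag{16}$$

fails is at most $\delta/(16N^2)$. We apply (16) to at most $N|\mathcal S|+3N\le4N^2$ functions, and work on the event where (15) and all these bounds hold.

*2. Proof of* (13). For each $z$ and each $j$ with $q(i,j)>0$, take

$$y(x,x')=1(x=i)\,\ell_z(j)[1(x'=j)-q(i,j)]/\nu(i),$$

and call its average $e_z(j)$. Since $\ell_z(j)/\nu(i)\le1/\nu(z)\le16D$, we have $\|y\|^2\le16Dp_z(j)$ and $\|y\|_\infty\le16D$. Hence

$$|e_z(j)|\le C\big(s\sqrt{Dp_z(j)}+Ds^2\big).$$

The denominator of $\hat p_z$, divided by $M\nu(i)$, is

$$t_z=\frac{n(i)}{M\nu(i)}+\sum_je_z(j).$$

Thus $|t_z-1|\le CD^2s\le\frac12$, and

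$$(\hat p_z-p_z)u=t_z^{-1}\sum_je_z(j)[u(j)-p_zu].\tag{17}$$

The Cauchy–Schwarz inequality and $|\mathcal S|\le D$ give (13).

*3. Aggregation of the errors.* Define the centered functions

$$y_z(x,j)=1(x=i)\frac{\ell_z(j)[g(j)-p_zg]}{\nu(i)},\qquad y_i^\circ(x,j)=1(x=i)\frac{g(j)-q_ig}{\kappa(i)\nu(i)}.$$

By (17), $\langle y_z\rangle=t_z(\hat p_z-p_z)g$. Using (13) and $H\le2D$, we obtain

$$|(\hat p_z-p_z)g-\langle y_z\rangle|\le CD^4s^2.\tag{18}$$

The function $y_i^\circ$ represents the error shared by all actions at $i$. Set

$$y_z^{(1)}=y_z-y_i^\circ,\qquad y_z^{(2)}=\sum_xG(z,x)y_x^\circ,\qquad y_z^{(3)}=\vartheta\sum_xG_0(z,x)y_x^\circ.$$

These $3N$ centered functions do not depend on $\mu$. By (7), for every $\mu\in\mathcal M(p)$,

$$\sum_z\mu(z)y_z=\vartheta\sum_x\nu(x)y_x^\circ+\sum_z\mu(z)\big[y_z^{(1)}+y_z^{(2)}+y_z^{(3)}\big].\tag{19}$$

The first term on the right cancels when two distributions are compared.

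*4. Variances.* Put $\chi(j)=[\ell_z(j)-1/\kappa(i)][g(j)-p_zg]$. Then

$$y_z^{(1)}(x,j)=1(x=i)[\chi(j)-q_i\chi]/\nu(i).$$

By (4), the number $\ell_z(j)-1/\kappa(i)$ lies between 0 and $2r(z)\nu(i)$. It is also at most $(1-\kappa(i)^{-2})\ell_z(j)\le(1-\vartheta)\ell_z(j)$. Multiplying these two upper bounds gives

$$\|y_z^{(1)}\|^2\le2(1-\vartheta)r(z)\mathrm{Var}_z(g).$$

Let $v(i)$ be the variance of $g$ under $q_i$, divided by $\kappa(i)^2$. We have $v(i)\le\mathrm{Var}_z(g)$ for every action at $i$. Indeed, $q_i\le\kappa(i)p_z$ if $\kappa(i)$ is finite, and $v(i)=0$ otherwise. By Proposition 2, $\sum_x\mu(x)v(x)\le2H$ for every $\mu\in\mathcal M(p)$. From (6),

$$\|y_z^{(2)}\|^2=\sum_x\frac{G(z,x)^2v(x)}{\nu(x)}\le4r(z)\sum_xG(z,x)v(x),\qquad\|y_z^{(3)}\|^2\le8\vartheta^2r(z)^2H.$$

We now use (7) a second time, on the variances:

$$\sum_z\mu(z)\sum_xG(z,x)v(x)=(1-\vartheta)\sum_x\mu(x)v(x)\le2(1-\vartheta)H.$$

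By the Cauchy–Schwarz inequality and the definition of $K$,

$$\sum_z\mu(z)\big(\|y_z^{(1)}\|+\|y_z^{(2)}\|+\|y_z^{(3)}\|\big)\le C\big(\sqrt{(1-\vartheta)K}+\vartheta K\big)\sqrt H.$$

Each of the three functions is bounded in absolute value by $4r(z)H\le CD^2$. Applying (16) to them, and using (18) and (19), proves (14). □

We can now prove the main result.

**Proposition 6** (main result). *Let Assumptions 1 and 2 hold. For every $T\ge2$, every $0<\delta\le\frac12$ and every initial state, Algorithm 1 uses at most $T$ transitions and, with probability at least $1-\delta$, returns a policy satisfying*

$$\eta^{\hat{\mathcal L}}-\eta^*\le C\sqrt{\frac{\min\{\Xi,\Xi^2\}\,H\ln(N/\delta)}{T}}+C\Big(\frac{D^6\ln(NT/\delta)}{T}\Big)^{3/4},\tag{20}$$

*where $D=N^2d$ and $C$ is an absolute constant.*

**Proof.** The last term is $C(D^3s)^{3/2}$. If (12) fails, it exceeds 1 for large enough $C$, and there is nothing to prove. Assume (12). Apply Proposition 4, and then Proposition 5 conditionally on the first stage. We work on the resulting event, which has probability at least $1-\delta$.

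By (13), $\max_z\|\hat p_z-p_z\|_1\le CDs$. Proposition 3 shows that $\mathcal M(\hat p)$ contains a point of connectivity at least $\lambda_0/2$. So $\hat p$ is communicating, and the solution $(\hat\eta,\hat g)$ found in step (iv) has $\mathrm{sp}(\hat g)\le4D$. Put

$$\zeta(z)=(\hat p_z-p_z)\hat g,\qquad\gamma=\max_z|\zeta(z)|\le CD^2s.$$

The estimated optimality equation reads

$$f(z)+p_z\hat g-\hat g(i)+\zeta(z)\ge\hat\eta,\tag{21}$$

with equality at the pairs used by $\hat{\mathcal L}$.

Let $\mu\in\mathcal M(p)$ be the stationary distribution of $\hat{\mathcal L}$ on its worst recurrent class. Let $\mu^*\in\mathcal M(p)$ be a stationary distribution of a policy attaining the minima in (2). Averaging (21) under each gives

$$\eta^{\hat{\mathcal L}}+\mu\cdot\zeta=\hat\eta\le\eta^*+\mu^*\cdot\zeta.$$

Since $\eta^{\hat{\mathcal L}}\ge\eta^*$, it follows that $|\hat\eta-\eta^*|\le\gamma$. With $u=\hat g-g$, it also follows that

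$$\eta^{\hat{\mathcal L}}-\eta^*\le\sum_z[\mu^*(z)-\mu(z)](\hat p_z-p_z)g+\sum_z[\mu^*(z)+\mu(z)]\,|(\hat p_z-p_z)u|.\tag{22}$$

By (5), (14) and $K\le9\Xi$, the first sum is at most the first term of (20) plus $CD^4s^2$.

For the second sum, subtract (2) from (21). On the support of $\mu$ we get $p_zu-u(i)\le2\gamma$. On the support of $\mu^*$ we get $p_zu-u(i)\ge-2\gamma$. Under either distribution, this quantity has mean zero, and hence mean absolute value at most $4\gamma$. Since $\mathrm{sp}(u)\le6D$, (10) gives

$$\sum_z[\mu^*(z)+\mu(z)]\mathrm{Var}_z(u)\le CD^3s.$$

By (13) and the Cauchy–Schwarz inequality, the second sum in (22) is at most $C(D^{5/2}s^{3/2}+D^3s^2)$. All the remainders are bounded by $C(D^3s)^{3/2}$. □

In particular, the loss is at most $\varepsilon$ with probability at least $1-\delta$ whenever

$$T\ge C\,\frac{\min\{\Xi,\Xi^2\}H\ln(N/\delta)}{\varepsilon^2}\quad\text{and}\quad\frac T{\ln(NT/\delta)}\ge\frac{CD^6}{\varepsilon^{4/3}}.$$

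Now take $\delta=T^{-2}$. There are finitely many deterministic policies, so the Borel–Cantelli lemma shows that, with probability one, the output is exactly optimal for all large $T$. Algorithm 1 thus has the convergence property established by Cao et al. (2002), without ergodicity or common supports.

The result also applies when no ratios are known. Split each transition into two steps by inserting the pair $(i,\alpha)$ as an uncontrolled state of cost zero. In the new model the ratios are 0 or 1 and are known. Average costs are halved, the span is at most $H+1$, the diameter is at most $2d+2$, and there are $2N$ pairs. The weight is $\Xi=N-|\mathcal S|$. So (20) contains the usual leading order $NH/\varepsilon^2$, for $H\ge1$, as a special case.

## 6. Lower bounds

Fix integers $k\ge1$ and $A\ge2$, and numbers $\kappa>1$ and $H\ge4$. Let $\mathcal C(k,A,\kappa,H)$ be the class of finite MDPs that are ergodic under all policies and have costs in $[0,1]$, at most $k$ states with a choice of action, at most $A$ actions per state, all $\kappa(i)\le\kappa$, and optimal span at most $H$. The largest control weight in this class is

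$$\Xi=k(\min\{\kappa,A\}-1).$$

An algorithm may choose its actions adaptively along one path of length $T$, after which it returns a deterministic policy $\hat{\mathcal L}$. The proofs use the change of measure argument of Auer, Cesa-Bianchi, Freund, and Schapire (2002), with slowly switching states as in Jaksch et al. (2010).

**Proposition 7.** *There is $T_0=T_0(k,A,\kappa,H)$ such that the following holds for $T\ge T_0$. For every algorithm, even one given the costs and ratios, some MDP in $\mathcal C(k,A,\kappa,H)$ satisfies*

$$\eta^{\hat{\mathcal L}}-\eta^*\ge c\sqrt{\min\{\Xi,\Xi^2\}H/T}$$

*with probability at least $1/3$. This MDP has at most $3kA$ pairs, and its diameter is bounded independently of $T$.*

**Proof.** *1. Construction.* Replace $\kappa$ by $\min\{\kappa,A\}$, so that $\Xi=k(\kappa-1)$. Put $J=\lceil\kappa\rceil$ and $h=H/2$. The controlled states are positions $1,\dots,k$, each with actions $1,\dots,J$. At position $i$ under action $\alpha$, each of the following occurs with probability $\frac12$.

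- The process moves to a neighboring position. It takes the preferred direction with probability $\kappa/(1+\kappa)$. This direction is left if $\alpha=1$ and right otherwise. A move off either end is a self-transition.
- The process enters a gate $(i,l)$, $l\in\{1,\dots,J\}$. Gate $\alpha$ has probability $\kappa/(\kappa+J-1)\ge\frac12$, and each other gate has probability $1/(\kappa+J-1)$.

From gate $(i,l)$, the process goes to a state $i^-$ of cost 0 with probability $\frac12+\theta(i,l)$, and otherwise to a state $i^+$ of cost 1. From $i^\pm$, it returns to $i$ with probability $1/h$ and otherwise stays. Positions and gates cost $\frac12$.

We take $|\theta|\le\frac14$. Every policy is ergodic, the diameter is uniformly bounded, and neither the costs nor the ratios depend on $\theta$. At $\theta=0$, every policy has potential $\pm h/2$ at $i^\pm$ and 0 elsewhere. By continuity, the optimal span is at most $H$ for small $\theta$. The values of $\theta$ below tend to zero with $T$, so the models belong to the class for $T\ge T_0$.

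Let $\omega^{\mathcal L}(i,l)$ be the long-run fraction of gate visits made to $(i,l)$. It does not depend on $\theta$. The mean time between successive visits to positions is $(h+3)/2$, and so

$$\eta^{\mathcal L}=\frac12-\frac h{h+3}\sum_{i,l}\omega^{\mathcal L}(i,l)\theta(i,l),\qquad\frac h{h+3}\ge\frac14.\tag{23}$$

By detailed balance, the marginal ratio $\omega^{\mathcal L}(i+1)/\omega^{\mathcal L}(i)$ is $\kappa$ if both positions prefer right, $1/\kappa$ if both prefer left, and 1 otherwise.

Let $P_\theta$ be the law of the observations and the output. Between two gate visits there is an exit from a state $i^\pm$. The expected number of gate visits is therefore at most $1+T/h\le2T/h$. If $n_{il}$ counts the transitions out of gate $(i,l)$, the chain rule gives

$$\mathrm{KL}(P_0\|P_\theta)\le4\sum_{i,l}\theta(i,l)^2E_0n_{il}.\tag{24}$$

By Pinsker's inequality, a divergence of at most $1/32$ changes any probability by at most $1/8$.

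*2. The case $\Xi\ge512$.* Put $B=\lceil1/(\kappa-1)\rceil$. Then $B\le k$, $B\le\kappa/(\kappa-1)$ and $\kappa^B\ge2$. Form $\lfloor k/B\rfloor$ disjoint blocks of $B$ consecutive positions. An *arm* is the set of gates with a given label $l$ in a given block. The number of arms is

$$m=J\lfloor k/B\rfloor\ge\Xi/2\ge256.$$

For a given arm, use action 2 to the left of its block, action $l$ inside it, and action 1 to its right. The stationary weights of the positions are largest at one end of the block and decrease geometrically on both sides of a peak of at most two positions. The block has mass at least $(1-\kappa^{-B})/2\ge\frac14$, so the arm has mass at least $\frac18$.

By averaging, some arm $a$ has $E_0\omega^{\hat{\mathcal L}}(a)\le2/m$ and at most $4T/(hm)$ expected visits under $P_0$. Set $\theta=\theta_0=\sqrt{hm/(512T)}$ on this arm and zero elsewhere. Then (24) is at most $1/32$. By Markov's inequality, the event $\omega^{\hat{\mathcal L}}(a)\ge\frac1{16}$ has probability at most $\frac18$ under $P_0$, and hence at most $\frac14$ under $P_\theta$. Outside this event, (23) gives a loss of at least $\theta_0/64\ge c\sqrt{\Xi H/T}$.

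*3. The case $\Xi<512$.* Let $\omega^1$ and $\omega^2$ correspond to using action 1 everywhere and action 2 everywhere. We claim that $\|\omega^1-\omega^2\|_1\ge c\,\Xi$. If $k=1$, the probabilities of gate 2 differ by at least $(\kappa-1)/(2\kappa)$, which suffices. If $k\ge2$, the positions $i\ge(3k+1)/4$ have mass at least $\frac14$ under $\omega^2$. At these positions,

$$\omega^1(i)/\omega^2(i)=\kappa^{k+1-2i}\le\kappa^{-k/4}\le(1+\Xi)^{-1/4}.$$

The distance is thus at least $\frac14[1-(1+\Xi)^{-1/4}]\ge c\,\Xi$.

Take $\theta_0=\sqrt{h/(256T)}$ and the two models $\theta=\pm\theta_0\,\mathrm{sign}(\omega^1-\omega^2)$. By (23), the losses of any policy in these models sum to at least $\theta_0\|\omega^1-\omega^2\|_1/4$. For one of the models, the event that the loss of $\hat{\mathcal L}$ is at least half this amount has $P_0$-probability at least $\frac12$. Since (24) is at most $1/32$, its probability in that model is at least $\frac38$. The loss on this event is at least $c\,\Xi\sqrt{H/T}$. □

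On these models the second term of (20) is $o(T^{-1/2})$. For fixed $\delta<1/3$ and long paths, Propositions 6 and 7 therefore differ by a factor of order $\sqrt{\ln(kA)}$. The next proposition shows that similarity of the actions is not enough by itself.

**Proposition 8.** *Let $T\ge T_0(k,\kappa,H)$ be sufficiently large. For every algorithm that is given the costs but not the ratios, some MDP in $\mathcal C(k,2,\kappa,H)$ satisfies $\eta^{\hat{\mathcal L}}-\eta^*\ge c\sqrt{kH/T}$ with probability at least $1/3$.*

**Proof.** Put $h=H/2$ and $\theta=\sqrt{hk/(1024T)}$. Use $k$ positions of cost $\frac12$ and two further states of costs 0 and 1. For $\sigma\in\{-1,1\}^k$, action $\alpha\in\{-1,1\}$ at position $i$ leads to the state of cost 0 with probability $\frac12+\alpha\sigma_i\theta$, and otherwise to the state of cost 1. Each of these two states is left with probability $1/h$, for a uniformly chosen position. As before, the models belong to the class for large $T$.

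The loss of a policy is $2\theta h/(h+1)\ge\theta$ times the fraction of positions at which its action differs from $\sigma_i$. Each position is visited at most $2T/(hk)$ times in expectation. Changing one sign therefore gives a divergence of at most $16\theta^2\cdot2T/(hk)=1/32$. For uniform $\sigma$, each sign is consequently missed with probability at least $7/16$. For some $\sigma$, the expected fraction missed is at least $7/16$, and so this fraction is at least $1/8$ with probability at least $5/14>1/3$. □

For example, take two actions and $\kappa=1+1/k$. On this class, a single-path method that ignores the ratios needs order $kH/\varepsilon^2$ transitions in the worst case as $\varepsilon\to0$. The leading term for Algorithm 1 is of order $H\ln(N/\delta)/\varepsilon^2$.

## 7. Conclusions

We showed that time aggregation remains exact when states are counted fractionally, according to how much the actions can change their transition probabilities. For finite communicating MDPs with known ratios and known bounded costs, this gives a finite-sample guarantee on a single path. Its leading term is governed by $\min\{\Xi,\Xi^2\}$ and is minimax optimal for long paths, up to a logarithmic factor. It makes precise the observation of Cao et al. (2002) that similar actions can save transitions.

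The remainder in (20) depends polynomially on the size and diameter of the model. We do not know whether its dependence on the size can be removed, which would be needed for infinite state spaces of finite control weight. It also remains open whether the same rate can be reached by an algorithm that stores only potentials.
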